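# A SHARP REPLICATION THRESHOLD FOR STOCHASTIC KRIGING AND ITS EMPIRICAL UNIFORM BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many replications stochastic kriging needs when sample variances replace the noise variances and the hyperparameters are fitted by maximum likelihood. We consider normal noise, a random design in dimension $d$, and a Matérn kernel with smoothness $\nu$ and length scale in a compact range. The fitted predictor is consistent if and only if the number of replications per design point is at least $5+2d/\nu$. Strictly above this threshold, it attains the minimax rate, and a fully empirical uniform bound has vanishing average width and coverage tending to one. Below the threshold, the likelihood fits the noise and the bound's width diverges. We also find the exact threshold for metamodel-based variance estimation. Finally, we identify the smallest inflation of the sample variances that keeps the fit consistent at the design points when very short length scales are allowed.

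## 1 INTRODUCTION

Stochastic kriging (SK, Ankenman et al. 2010) is a standard metamodel for simulations with heteroscedastic noise. One runs $n$ replications at each of $k$ design points, treats the sample variances as the true variances, and maximizes the resulting Gaussian likelihood over the hyperparameters. About ten replications per point are commonly considered adequate.

Kirschner and Krause (2018) give a nominal uniform bound that applies to SK with known variances and fixed hyperparameters. Zhang and Chen (2022) observe undercoverage when sample variances are substituted, and they propose bounds based on pointwise and metamodel-based variance estimation. Their proofs require the number of replications to be sufficiently large. More recent bounds assume known noise parameters (Teutsch et al. 2026) or use sample variances with a floor (Wang et al. 2026). Wang and Chen (2016) study the prediction error caused by variance estimation, while Wahba (1985) and Szabó et al. (2013) analyze likelihood-based tuning under a correct noise model. In parametric regression, sample-variance weights are known to require more than five replications for a finite asymptotic variance (Carroll and Cline 1988). To our knowledge, no earlier result settles whether the complete SK procedure converges for fixed $n$.

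In this paper, we show that it converges exactly when $n\ge5+2d/\nu$. The constant five is classical. The dimension-dependent term arises because the likelihood can mistake variance estimation error for a rough response surface. For example, ten replications are too few for the Matérn-5/2 kernel whenever $d\ge7$. The same threshold governs whether the inequality behind the nominal bound survives the use of sample variances. Section 2 describes the procedure. Section 3 establishes the thresholds and a correction. Section 4 evaluates the thresholds and concludes.

## 2 REVIEW ON STOCHASTIC KRIGING WITH ESTIMATED PARAMETERS

We fix $n\ge2$ and $\nu>0$ and let $k\to\infty$.

**Assumption 1** The design points $\mathbf x_i$ are independent and identically distributed (i.i.d.) with a continuous positive density $q$ on $\mathscr X=[0,1]^d$. Given the design, the outputs $y_{ij}$, $j\le n$, are independent $N(f(\mathbf x_i),\mathsf V(\mathbf x_i))$ variables. The function $\mathsf V$ is continuous and positive, and $f$ is a nonzero element of the Sobolev space $H^{\nu+d/2}(\mathscr X)$.

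Denote the sample means by $\bar y_i=f(\mathbf x_i)+\bar\varepsilon_i$. SK uses the covariance function $tK$, where $t=\tau^2$ and $K$ is the Matérn kernel

$$K(\mathbf x,\mathbf x')=K_\kappa(\mathbf x-\mathbf x')=\int_{\mathbb R^d}e^{\mathrm i\omega^\top(\mathbf x-\mathbf x')}(\kappa^2+|\omega|^2)^{-\nu-d/2}\,d\omega. \tag{1}$$

Until Section 3.3, the inverse length scale $\kappa$ lies in a fixed interval $[\kappa_-,\kappa_+]\subset(0,\infty)$, possibly a single point. The reproducing kernel Hilbert space norm $\|\cdot\|_K$ is then equivalent to the Sobolev norm, uniformly in $\kappa$.

**Assumption 2** The variances used by SK are $\tilde{\mathsf V}_i=\mathsf V(\mathbf x_i)U_i$, where the $U_i$ are i.i.d. copies of $U$, independent of the design and the sample means. The variable $U$ is a positive constant or a positive multiple of a chi-square variable with integer degrees of freedom.

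Our results compare the two numbers

$$p=1+\frac{2\nu}{d},\qquad \rho=\frac{\mathbb EU^{-2}}{\mathbb EU^{-1}}, \tag{2}$$

where $\rho=\infty$ if the numerator is infinite. Sample variances correspond to $U=\chi^2_{n-1}/(n-1)$, so $\rho=(n-1)/(n-5)$ for $n\ge6$ and $\rho=\infty$ otherwise. For them, $\rho\le p$ is equivalent to $n\ge5+2d/\nu$.

Let $w_i=n/\tilde{\mathsf V}_i$, $\mathbf W=\mathrm{diag}(w_i)$, $\mathbf K=(K(\mathbf x_i,\mathbf x_j))_{i,j}$, and $\mathbf k(\mathbf x)=(K(\mathbf x,\mathbf x_i))_i$. The predictive mean and variance are

$$\mu(\mathbf x)=t\mathbf k(\mathbf x)^\top(t\mathbf K+\mathbf W^{-1})^{-1}\bar{\mathbf y},\qquad \sigma^2(\mathbf x)=tK(\mathbf x,\mathbf x)-t^2\mathbf k(\mathbf x)^\top(t\mathbf K+\mathbf W^{-1})^{-1}\mathbf k(\mathbf x). \tag{3}$$

Set $\mathbf A=t\mathbf W^{1/2}\mathbf K\mathbf W^{1/2}$, $\mathbf H=\mathbf A(\mathbf I+\mathbf A)^{-1}$, $\zeta_i=\sqrt{w_i}\,\bar\varepsilon_i$, and $\phi_i=\sqrt{w_i}f(\mathbf x_i)$. Given the design and the $U_i$, the $\zeta_i$ are independent $N(0,U_i^{-1})$ variables. Define

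$$\begin{gathered}\Gamma=\ln\det(\mathbf I+\mathbf A),\qquad D=\operatorname{tr}\mathbf H=t\,\partial_t\Gamma,\qquad G=\zeta^\top\mathbf H\zeta,\\ Q=(\phi+\zeta)^\top(\mathbf I-\mathbf H)(\phi+\zeta),\qquad B=\phi^\top(\mathbf I-\mathbf H)\phi.\end{gathered} \tag{4}$$

A maximum likelihood estimate $(\hat t,\hat\kappa)$ is a measurable minimizer of $\mathscr L=\Gamma+Q$ over $[0,\infty)\times[\kappa_-,\kappa_+]$. Hats denote evaluation at this estimate. Estimating every unknown in the nominal bound, with error level $\delta\in(0,1)$, gives

$$\mathrm{CI}(\mathbf x)=\hat\mu(\mathbf x)\pm\Big(\sqrt{\hat\Gamma-2\ln\delta}+\hat\tau^{-1}\|\hat\mu\|_{\hat K}\Big)\hat\sigma(\mathbf x). \tag{5}$$

Its average interval width (AIW) is the integral of its half-width over $\mathscr X$. The next lemma collects standard facts of regularized least squares.

**Lemma 1** For $t>0$, let $\|g\|_*^2=\|g\|_K^2/t+\sum_iw_ig(\mathbf x_i)^2$.

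(a) We have $Q=\min_g\{\|g\|_K^2/t+\sum_iw_i(\bar y_i-g(\mathbf x_i))^2\}$, attained at $\mu$. The same formula with $f(\mathbf x_i)$ in place of $\bar y_i$ gives $B$. Moreover, $\sigma(\mathbf x)$ and $\sqrt G$ are the respective suprema of $g(\mathbf x)$ and $\sum_iw_i\bar\varepsilon_ig(\mathbf x_i)$ over $\|g\|_*\le1$.

(b) We have $\|\mu-f\|_*\le\sqrt G+\|f\|_K/\tau$, and hence $|\mu(\mathbf x)-f(\mathbf x)|\le(\sqrt G+\|f\|_K/\tau)\sigma(\mathbf x)$.

(c) Both $B$ and $Q-|\zeta|^2$ are at most $\|f\|_K^2/t$, and $\big|Q-|\zeta|^2+G-B\big|\le2\|f\|_K\sqrt{G/t}$.

(d) Let $v_i$ be the predictive variance at $\mathbf x_i$ with point $i$ omitted, and let $b_i=nv_i/\mathsf V(\mathbf x_i)$. Then $\ell_i:=\mathbf H_{ii}=b_i/(b_i+U_i)$. Omitting point $i$ lowers $\Gamma$ by $\ln(1+w_iv_i)=-\ln(1-\ell_i)$. Also, $\Gamma\ge\sum_i\ln(1+w_iv_i)\ge D$.

(e) Enlarging $tK$ in the positive semidefinite order increases $\Gamma,D,G,\sigma^2$ and decreases $Q$. This applies when $t$ increases or $\kappa$ decreases. Multiplying $t$ by $a\ge1$ changes each of these quantities by a factor of at most $a$.

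*Proof.* Part (a) follows from the representer theorem and the Woodbury identity. The normal equations read $\langle\mu-f,g\rangle_*=\sum_iw_i\bar\varepsilon_ig(\mathbf x_i)-\langle f,g\rangle_K/t$, which gives (b).

The first two bounds in (c) follow by taking $g=f$ in (a). If $\mu_\varepsilon$ is the predictor applied to the noise alone, then $\phi^\top(\mathbf I-\mathbf H)\zeta=\langle f,\mu_\varepsilon\rangle_K/t$ and $\|\mu_\varepsilon\|_K^2\le tG$. This gives the third bound.

The identities in (d) are Schur complement formulas. Its first inequality follows by adding points one at a time, because further data reduce predictive variances. Part (e) follows from (a), (4), and the operator monotonicity of $\mathbf H$ in $\mathbf A$. □

**Remark 1** With known variances, the nominal bound follows from Lemma 1(b) and the self-normalized inequality $G\le\Gamma-2\ln\delta$ (Abbasi-Yadkori et al. 2011; Kirschner and Krause 2018). The quantity $(G-\Gamma)/2$ is also the log likelihood gained by explaining pure noise with the Gaussian process. Thus both the bound and the likelihood depend on whether $G$ stays below $\Gamma$.

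## 3 MAIN RESULTS

Section 3.1 treats pointwise variance estimates, Section 3.2 treats variance metamodels, and Section 3.3 studies a correction. Auxiliary Lemmas 4 to 7 appear in Appendix A.

We write $J=(kt)^{1/p}$ and $\mathscr E(g)=\int_{\mathscr X}\min(g^2,1)$. Consistency means $\mathscr E(\hat\mu-f)\to0$ in probability. Positive constants $c,C$ may change between lines and never depend on $k$ or $t$. The notation $X_k\asymp_Pa_k$ means that $X_k/a_k$ and its reciprocal are both $O_P(1)$.

### 3.1 Threshold for Pointwise Variance Estimation

The central step is a comparison of $\Gamma$ with $D$ that remains valid when $D$ is proportional to $k$. We obtain it by deleting points and rescaling the process at the same time, in the spirit of cavity and virial arguments in statistical mechanics.

**Lemma 2** Suppose $\mathbb EU^{-1}<\infty$, and fix $\kappa$ and $L$. Uniformly as $J\to\infty$ with $J\le Lk$,

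$$\mathbb E\Gamma\ge p\,\mathbb ED+\tfrac k2\,\mathbb E\ell_1^2-o(J). \tag{6}$$

If also $J/k\to0$, then $p\,\mathbb ED/\mathbb E\Gamma\to1$ and $k\,\mathbb E\ell_1^2=o(J)$.

*Proof.* By passing to subsequences, we may assume $k/J\to\lambda\in(0,\infty]$. Fix $a\in(0,1)$, and put $k'=\lfloor ak\rfloor$ and $t'=a^{p-1}t$. The corresponding $J'$ satisfies $J'/J\to a$ and $k'/J'\to\lambda$. With subscripts denoting sample size, Lemma 5 gives $\mathbb E\Gamma_{k'}(t')=a\,\mathbb E\Gamma_k(t)+o(J)$.

By Lemma 1(d), each of the $k-k'$ deletions lowers $\mathbb E\Gamma$ by at least $\mathbb E[-\ln(1-\ell_1)]$, where $\ell_1$ refers to the full sample. Since $\Gamma$ is concave in $t$, reducing $t$ to $t'$ then lowers it by at least $(1-t'/t)\mathbb ED_{k'}(t)\ge(1-t'/t)k'\mathbb E\ell_1$. Therefore

$$(1-a)\mathbb E\Gamma+o(J)\ge(k-k')\,\mathbb E(\ell_1+\ell_1^2/2)+(1-a^{p-1})k'\,\mathbb E\ell_1.$$

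Lemma 4 gives $k\mathbb E\ell_1=\mathbb ED\le CJ$. Dividing by $(1-a)J$, taking limits, and then letting $a\uparrow1$ proves (6).

If $\lambda=\infty$, Lemmas 4 and 5 show that the convex functions $u\mapsto\mathbb E\Gamma(e^ut)/J$ converge to $e^{u/p}\Phi(\infty)$, with $\Phi(\infty)>0$. Their derivatives at zero converge as well, so $\mathbb ED/J\to\Phi(\infty)/p$. The last claim now follows from (6). □

**Lemma 3** Suppose $\mathbb EU^{-1}<\infty$. For every deterministic covariance function,

$$\mathbb EG\le\rho\,\mathbb ED,\qquad k\,\mathbb E\min(b_1,1)\le C\,\mathbb ED. \tag{7}$$

For the kernel (1), $\mathbb EG/\mathbb E\Gamma\to\rho/p\in(0,\infty]$ as $J\to\infty$ with $J/k\to0$.

*Proof.* We have $\mathbb EG=k\mathbb E(\ell_1/U_1)$, and $b_1$ is independent of $U_1$. Consider

$$r(b)=\frac{\mathbb E[U^{-1}/(b+U)]}{\mathbb E[1/(b+U)]}.$$

Under the law of $U$ reweighted by $U^{-1}$, the decreasing function $U^{-1}$ has mean $\rho$ and is nonpositively correlated with the increasing function $U/(b+U)$. Hence $r(b)\le\rho$, which gives the first inequality. The second follows from $b/(b+U)\ge\min(b,1)/(1+U)$.

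By monotone convergence, $r(b)\to\rho$ as $b\downarrow0$. For fixed $\eta>0$, $\mathbb E(\ell_1^2\mid b_1)$ is bounded away from zero on $\{b_1>\eta\}$. Lemma 2 thus gives $k\mathbb P(b_1>\eta)=o(J)=o(\mathbb ED)$. Consequently $\mathbb EG/\mathbb ED\to\rho$, and Lemma 2 completes the proof. □

We can now determine the exact effect of variance estimation on the self-normalized inequality.

**Theorem 1** Under Assumptions 1 and 2, suppose $\rho<\infty$. Let $kt_k\to\infty$ and $t_k=o(k^{2\nu/d})$. Then, in probability,

$$\frac{G(t_k,\kappa)}{\Gamma(t_k,\kappa)}\to\frac\rho p\ \text{ for each }\kappa,\qquad \sup_{t\ge t_k,\ \kappa}\frac{G(t,\kappa)}{\Gamma(t,\kappa)}\to\frac\rho p.$$

*Proof.* Lemmas 3, 4, and 6 give the first limit. For the second, fix $L$ and first consider $t\ge t_k$ with $J\le Lk$. Let $\bar\Gamma$ and $\bar D$ denote expectations at $(t,\kappa_-)$.

Fix $\eta>0$, and apply Lemma 6 at $\kappa_\pm$ on the grid $t_k(1+\eta)^j$, $j\ge0$. The probability that $\Gamma$ or $G$ deviates from its mean by more than $\eta J$ anywhere on the grid is at most $C_\eta(kt_k)^{-c}\to0$. Lemma 1(e) controls the intermediate values of $t$ and $\kappa$, and Lemma 5 gives $\mathbb E\Gamma(t,\kappa_+)=\bar\Gamma+o(J)$. Since $\eta$ is arbitrary, we have uniformly

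$$\Gamma=\bar\Gamma+o_P(J),\qquad G\le\rho\bar D+o_P(J).$$

By (6), $\bar\Gamma-p\bar D\ge\bar D^2/(2k)-o(J)$, and Lemma 4 gives $\bar\Gamma\ge c_LJ$. Whether or not $p\bar D\le\bar\Gamma/2$, it follows that $\bar\Gamma-p\bar D\ge c_LJ^2/k-o(J)$. Hence, uniformly on this range,

$$G\le(\rho/p)\Gamma-c_LJ^2/k+o_P(J). \tag{8}$$

On the remaining range $J>Lk$, we have $G\le|\zeta|^2=O_P(k)$. By (12), taking $L$ large makes $G/\Gamma$ arbitrarily small there, with probability arbitrarily close to one. □

**Remark 2** If $\rho<p$, the nominal bound with estimated variances holds simultaneously for all $\mathbf x$, $\kappa$, and $t\ge t_k$, with probability tending to one. It therefore tolerates any data-driven tuning in that range. If $p<\rho<\infty$, the inequality $G\le\Gamma-2\ln\delta$ fails at $t_k$ with probability tending to one. This alone does not imply undercoverage at fixed hyperparameters, but it drives the failure of the likelihood shown next.

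**Theorem 2** Under Assumptions 1 and 2, the following statements hold.

(i) If $\rho<p$, then $\hat\tau^2\asymp_Pk^{-d/(2\nu+2d)}$ and

$$\int_{\mathscr X}(\hat\mu-f)^2=O_P\big(k^{-(2\nu+d)/(2\nu+2d)}\big).$$

Moreover, $\mathbb P(f(\mathbf x)\in\mathrm{CI}(\mathbf x)\ \forall\mathbf x\in\mathscr X)\to1$ and $\mathrm{AIW}=O_P(k^{-\nu/(2\nu+2d)})$.

(ii) If $\rho=p$, then $\hat\mu$ is consistent.

(iii) If $\rho>p$, then $\hat\tau^2\asymp_Pk^{2\nu/d}$, $\mathscr E(\hat\mu-f)\asymp_P1$, and $\sqrt k/\mathrm{AIW}=O_P(1)$.

In particular, SK with sample variances is consistent if and only if $n\ge5+2d/\nu$.

*Proof.* Write $e=\hat\mu-f$, $e_i=e(\mathbf x_i)$, and $\Delta=\mathscr L-|\zeta|^2$. Let $t_*=k^{-1/(p+1)}$, for which $J$ equals $J_*=1/t_*$.

*A lower bound on $\hat t$ when $\rho\le p$.* Lemmas 1(c) and 4 give $\hat\Delta\le\Delta(t_*,\kappa_-)\le O_P(J_*)$.

If $\|g\|_K$ is below a small constant, then $|f-g|\ge c$ on a fixed open set. By Lemma 1(a), $B\ge c\min(k,1/t)$ for all $t$ and $\kappa$, with probability tending to one. At $t=t_*/L$ with $L\ge1$, we also have $G\le G(t_*,\kappa_-)=O_P(J_*)$. Lemma 1(c) therefore yields

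$$Q-|\zeta|^2\ge\big(cL-\sqrt L\,O_P(1)\big)J_*.$$

Because $Q$ decreases in $t$ and $\Gamma\ge0$, this also bounds $\Delta$ from below for all $t\le t_*/L$. Taking $L$ large shows that $t_*/\hat t=O_P(1)$.

*Part (i).* Fix $\vartheta\in(\rho/p,1)$. By Theorem 1, $G\le\vartheta\Gamma$ for all $t\ge t_*$, with probability tending to one. For $t\ge Lt_*$, Lemmas 1, 4, and 6 then give

$$\Delta\ge\tfrac12(1-\vartheta)\Gamma-C/t\ge(cL^{1/p}-C)J_*.$$

Thus $\hat t\asymp_Pt_*$ and $\hat\Gamma\asymp_PJ_*$. Theorem 1 with $t_k=t_*/\ln k$ also gives $\hat G\le\vartheta\hat\Gamma$ with probability tending to one.

By Lemma 1(b), $\|e\|_K=O_P(1)$ and $\sum_iw_ie_i^2=O_P(J_*)$. Lemma 7(a) with $r^2=J_*/k$ gives $\mathscr E(e)=O_P(J_*/k)$. Since $\|e\|_\infty=O_P(1)$, the stated rate follows.

A sequence that is bounded in the Sobolev norm and converges in $L^2$ converges weakly in the Sobolev space. Norms are weakly lower semicontinuous, and the norms for nearby values of $\kappa$ have ratios uniformly close to one. Hence $(\|f\|_{\hat K}-\|\hat\mu\|_{\hat K})_+=o_P(1)$. Estimating the norm therefore reduces the multiplier by at most $o_P(\sqrt{J_*})$, whereas $\hat\Gamma^{1/2}-\hat G^{1/2}\asymp_P\sqrt{J_*}$. Lemma 1(b) proves coverage.

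At $(Lt_*,\kappa_-)$, we have $\sigma^2\le CLt_*\to0$. Applying (7) to $k+1$ design points gives $\mathbb E\int\sigma^2\le C_LJ_*/k$. By monotonicity and the Cauchy–Schwarz inequality, $\mathrm{AIW}=O_P(J_*/\sqrt k)$, as claimed.

*Part (ii).* Fix $\eta>0$. By (8), (12), and $G\le|\zeta|^2$, the infimum of $(\Gamma-G)/k$ over $J\ge\eta k$ is positive and bounded away from zero in probability. On this range, Lemma 1(c) gives $\Delta\ge\Gamma-G-o_P(k)$. Since $\hat\Delta\le o_P(k)$, we obtain $\hat J=o_P(k)$.

Monotonicity, (7), and Lemma 4 now give $\hat G=o_P(k)$. Together with $t_*/\hat t=O_P(1)$, Lemma 1(b) implies $\sum_iw_ie_i^2=o_P(k)$ and $\|e\|_K^2=o_P(k^p)$. Apply Lemma 7(a) with $R^2=\eta k^p$, and let $\eta\to0$ and then $r\to0$.

*Part (iii): the likelihood prefers fitting the noise.* We claim that for each $\alpha>0$ there is a finite $\theta<\mathbb EU^{-1}$ such that

$$\mathbb P(\hat{\mathscr L}\le\theta k)\ge1-\alpha\quad\text{for all large }k. \tag{9}$$

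First suppose $\mathbb EU^{-1}<\infty$, and fix $\kappa$. By Lemmas 3 and 4, there is $c>0$ such that $\liminf\mathbb E(G-\Gamma)/J>c$ along every sequence with $J\to\infty$ and $J/k\to0$. Hence there is $\eta>0$ such that $\mathbb E(G-\Gamma)\ge cJ$ at $J=\eta k$ for all large $k$; otherwise a diagonal sequence would give a contradiction. At this value of $J$, Lemmas 1(c) and 6 give $\mathscr L/k\le\mathbb EU^{-1}-c\eta+o_P(1)$.

Now suppose $\mathbb EU^{-1}=\infty$. It suffices to show $\mathscr L=O_P(k)$ at $J=k$. The argument for the upper bound in (13), with unit weights, gives

$$\Gamma\le\ln\det(\mathbf I+t\mathbf K)+\textstyle\sum_i\ln(1+w_i)=O_P(k).$$

The density of $U$ is at most $Cu^{-1/2}$, so

$$\mathbb E\,\zeta^\top(\mathbf I-\mathbf H)\zeta=k\,\mathbb E(b_1+U_1)^{-1}\le Ck\,\mathbb Ev_1^{-1/2}.$$

For $z\ge1$, apply (11) with $r=z^{-1/(2\nu)}k^{-1/d}$. This gives

$$\mathbb P(v_1^{-1}>Cz)\le Ckr^d\,\mathbb E\min\{1,(zU)^{-1}\}\le Cz^{-1/2-d/(2\nu)}.$$

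Thus $\mathbb Ev_1^{-1/2}\le C$, and $Q\le2B+2\zeta^\top(\mathbf I-\mathbf H)\zeta=O_P(k)$. This proves (9).

*Part (iii): consequences.* Inequalities (9) and (12) give $\hat J=O_P(k)$. Choose $M$ and $\theta'$ with $\theta<\theta'<\mathbb E[U^{-1};U\ge1/M]$, and set $I=\{i:U_i\ge1/M\}$. Then $\sum_{i\in I}\zeta_i^2\ge\theta'k$ with probability tending to one.

Let $Q_I$ and $G_I$ be computed from the points in $I$, at $\kappa_-$ and the value of $t$ for which $J=\eta k$. These points have bounded weights, so the argument for (13) gives $\mathbb EG_I\le C_M\eta k$. For all $J\le\eta k$, Lemma 1 gives

$$Q\ge Q_I\ge\theta'k-G_I-o_P(k).$$

Taking $\eta$ small and comparing with (9) proves $\hat J\asymp_Pk$, which is the claim about $\hat\tau^2$.

Next, $(\bar\varepsilon_i-e_i)^2\ge\bar\varepsilon_i^2-(2|\bar\varepsilon_i|+\bar\varepsilon_i^2)\min(|e_i|,1)$. Multiply by $w_i$ and sum over $I$. On the event in (9), the left side sums to at most $\hat Q\le\theta k$. The Cauchy–Schwarz inequality and the law of large numbers therefore give

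$$\frac1k\sum_i\min(e_i^2,1)\ge\frac{(\theta'-\theta)^2}{C_M} \tag{10}$$

with probability at least $1-\alpha-o(1)$. Also $\|\hat\mu\|_{\hat K}^2\le\hat t\hat Q=O_P(k^p)$. Lemma 7(b), with $R^2$ a large multiple of $k^p$, $r$ small, and then $u$ large, converts (10) into $\mathscr E(e)\asymp_P1$.

Finally, at least half of $\mathscr X$ lies at distance $ck^{-1/d}$ or more from the design. There, (11) gives $\hat\sigma^2\ge c(\hat J/k)^p$. Combining this with (12) proves the claim about the AIW. □

**Remark 3** The rate in (i) is the minimax rate for smoothness $\nu+d/2$ (Stone 1982). The failure in (iii) cannot be repaired by changing the width in (5): every bound centered at $\hat\mu$ that covers $f$ has AIW at least $\int|e|\ge\mathscr E(e)$.

### 3.2 Threshold for Metamodel-Based Variance Estimation

The second approach of Zhang and Chen (2022) regresses the logarithms of the sample variances on the inputs and exponentiates the fit. Under Assumption 1, the regression function is $\ln\mathsf V-\ln\rho_n$, where

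$$\rho_n=\frac{n-1}{2}\exp\Big\{-\psi\Big(\frac{n-1}{2}\Big)\Big\}>1$$

and $\psi$ is the digamma function. Even an exact regression therefore underestimates the variances.

**Theorem 3** Under Assumption 1, let the $\tilde{\mathsf V}_i$ be functions of the design and the sample variances. Suppose the regression is uniformly consistent, in the sense that $\max_i|\rho_n\tilde{\mathsf V}_i/\mathsf V(\mathbf x_i)-1|\to0$ in probability. Then Theorem 1 and parts (i) to (iii) of Theorem 2 hold with $\rho=\rho_n$. In particular, SK is consistent if and only if $\rho_n\le1+2\nu/d$.

*Proof.* Mark with a superscript $0$ the quantities for the constant $U=1/\rho_n$, and let $\eta_k=\max_i|w_i/w_i^0-1|=o_P(1)$. The quantities $\Gamma$, $\sigma$, $B$, $Q$, $|\zeta|^2$, and $\|\cdot\|_*$ agree with their counterparts up to uniform factors $1+o_P(1)$. To compare $G$ with $G^0$, consider the seminorm

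$$N(\mathbf a)=\sup_{t\ge t_k,\ \kappa}J^{-1/2}\sup_{\|g\|_*^0\le1}\sum_ia_ig(\mathbf x_i).$$

The proof of Theorem 1 gives $N((w_i^0\bar\varepsilon_i)_i)=O_P(1)$. Given the design and the sample variances, $((w_i-w_i^0)\bar\varepsilon_i)_i$ is centered normal, with covariance at most $\eta_k^2$ times that of $(w_i^0\bar\varepsilon_i)_i$. By the inequality of Anderson (1955), its seminorm is $o_P(1)$.

Lemma 1(a) now gives $G=G^0+o_P(J)$ uniformly over $t\ge t_k$ and $\kappa$. Hence Theorem 1, (8), and (9) carry over. The proof of Theorem 2 then applies, with $I$ containing every design point. □

### 3.3 Corrected Variance Estimates

For $n\ge6$, multiplying the sample variances by $(n-1)/(n-5)$ makes $\rho=1$. Theorem 2(i) then applies for every $d$ and $\nu$. Multiplying a variance metamodel by $\rho_n$ has the same effect for every $n\ge2$, by the proof of Theorem 3.

The first factor cannot be reduced once the likelihood may select very short length scales, because the critical value of $\rho$ then drops from $p$ to one.

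**Theorem 4** Under Assumptions 1 and 2, minimize $\mathscr L$ over $1\le\kappa\le k^4$ and $k^{-1}\le tK_\kappa(0)\le k$. Let $\mathscr E_k=k^{-1}\sum_i\min\{(\hat\mu(\mathbf x_i)-f(\mathbf x_i))^2,1\}$.

(i) If $\rho\le1$, then $\mathscr E_k\to0$ in probability.

(ii) If $\rho>1$, there is $c_0>0$, not depending on $f$, such that $\mathscr E_k\asymp_P1$ whenever $\|f\|_\infty\le c_0$. This includes uncorrected sample variances for every fixed $n$.

*Proof.* (i) Cover the search region by $O(\ln^4k)$ points with mesh $1/\ln k$ in $(\ln t,\ln\kappa)$. Moving to the nearest such point changes the spectral density by a factor $1+o(1)$, and hence changes $\mathbf H$ by $o(1)$ in operator norm. It therefore suffices to control fluctuations on this grid.

Here $D\le k$ and $b_1\le Ck$, so the proof of Lemma 6 applies with $k$ in place of $J$. It also applies to $D$, by taking $\gamma_i=1$ there. With (7), this gives $G\le D+o_P(k)$ uniformly.

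Given the design and the $U_i$, the variable $\phi^\top(\mathbf I-\mathbf H)\zeta$ is centered, with variance at most $|\phi|^2\max_iU_i^{-1}=O_P(k^{3/2})$. The variable $|\mathbf H\zeta|^2$ has conditional mean at most $(\operatorname{tr}\mathbf H^2\sum_iU_i^{-2})^{1/2}$ and conditional variance at most $2\sum_iU_i^{-2}$. Since $\Gamma-D\ge\operatorname{tr}\mathbf H^2/2$, we obtain uniformly

$$\mathscr L-|\zeta|^2\ge\tfrac12\operatorname{tr}\mathbf H^2+B-o_P(k),\qquad |\mathbf H\zeta|^2\le C\sqrt{k\operatorname{tr}\mathbf H^2}+o_P(k).$$

At $t=\kappa=1$, we have $\mathscr L-|\zeta|^2\le o_P(k)$. Thus $\operatorname{tr}\hat{\mathbf H}^2$ and $\hat B$ are $o_P(k)$, and $\sum_iw_ie_i^2\le2|\hat{\mathbf H}\zeta|^2+2\hat B=o_P(k)$. The claim follows from $k\mathscr E_k\le\#\{i:w_i<\eta\}+\eta^{-1}\sum_iw_ie_i^2$ by letting $\eta\to0$.

(ii) Take $\kappa=k^4$ and $tK_\kappa(0)=a$ for a fixed $a>0$. With probability tending to one, all design points are at least $k^{-3}$ apart. By exponential decay of the Matérn kernel, $t\mathbf K-a\mathbf I$ then tends to zero in operator norm. Hence

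$$\mathscr L/k\le h(a)+\|f\|_\infty^2/a+o_P(1),\qquad h(a)=\mathbb E\Big[\ln(1+aw_1)+\frac{U_1^{-1}}{1+aw_1}\Big]<\infty.$$

If $\mathbb EU^{-1}<\infty$, then $h(0)=\mathbb EU^{-1}$ and $h'(0+)=(1-\rho)\mathbb Ew_1\in[-\infty,0)$. Whether or not this moment is finite, $h(a)<\mathbb EU^{-1}$ for some $a>0$. Thus (9) holds for small $\|f\|_\infty$, and (10) follows as before. □

## 4 NUMERICAL EVALUATIONS

Table 1 evaluates the thresholds of Theorems 2 and 3. Its entries are computed from the formulas and involve no simulation.

Table 1: The smallest $n$ for which $\rho<p$, using sample variances and (in parentheses) a log-variance metamodel.

| | $d=1$ | $d=2$ | $d=5$ | $d=10$ | $d=20$ |
|---|---|---|---|---|---|
| $\nu=1/2$ | 10 (3) | 14 (4) | 26 (7) | 46 (12) | 86 (22) |
| $\nu=3/2$ | 7 (2) | 8 (3) | 12 (4) | 19 (6) | 32 (9) |
| $\nu=5/2$ | 6 (2) | 7 (3) | 10 (3) | 14 (4) | 22 (6) |

Three conclusions follow. First, no fixed number of replications makes uncorrected SK consistent in all dimensions. Second, a variance metamodel lowers the threshold by a factor approaching four as $d/\nu$ grows, because $\rho_n=1+1/n+O(n^{-2})$, but the threshold remains linear in $d/\nu$. Third, a single known multiplier removes the dependence on dimension from both approaches.

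These results are asymptotic in $k$ for each fixed $f$, and the bound (5) is conservative. We have not treated grid designs, nonnormal noise, or the convergence rate at $\rho=p$.

## A APPENDIX

We use two classical facts about Sobolev embeddings (Birman and Solomjak 1967; Edmunds and Triebel 1996). The $j$th eigenvalue of the integral operator of $K$ on $L^2(\mathscr X)$ is at most $Cj^{-p}$. Every subset of $\{\|g\|_K\le R\}$ contains an $r$-net in the supremum norm with log cardinality at most $C(R/r)^{2/p}$.

**Lemma 4** For every design and $0<r\le1$,

$$\sigma^{-2}(\mathbf x)\le Cr^{-2\nu}/t+\sum_{j:|\mathbf x_j-\mathbf x|<r}w_j. \tag{11}$$

For each $\alpha\in(0,1)$, with probability at least $1-\alpha$,

$$\Gamma\ge\tfrac k2\ln\big(1+c_\alpha(J/k)^p\big)\quad\text{for all }t,\kappa. \tag{12}$$

If $\mathbb EU^{-1}<\infty$, then

$$\mathbb E\Gamma\le CJ\ \text{ for all }J,\qquad \mathbb E\Gamma\ge c_LJ\ \text{ for }1\le J\le Lk. \tag{13}$$

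*Proof.* A smooth bump of height one and radius $r$ has squared norm at most $Cr^{-2\nu}$, so Lemma 1(a) gives (11). By Markov's inequality, with probability at least $1-\alpha$, at least half of the points have $w_i\ge c_\alpha$ and no neighbor within $c_\alpha k^{-1/d}$. Applying (11) to their $v_i$ and using Lemma 1(d) gives (12).

Write $\Gamma=\ln\det(\mathbf I+J^p\mathbf S_k)$, where $\mathbf S_k$ is the average of the $k$ operators $w_iK(\mathbf x_i,\cdot)\otimes K(\mathbf x_i,\cdot)$. Jensen's inequality gives $\mathbb E\Gamma\le\sum_j\ln(1+CJ^pj^{-p})\le CJ$. Averaging over subsamples shows, again by concavity, that $\mathbb E\Gamma$ increases with $k$ at fixed $J$. Apply (12) with $\min(k,\lceil J\rceil)$ points to obtain the lower bound. □

**Lemma 5** Suppose $\mathbb EU^{-1}<\infty$. There is a function $\Phi$ on $(0,\infty]$, not depending on $\kappa$, such that $\mathbb E\Gamma/J\to\Phi(\lambda)$ along every sequence with $J\to\infty$ and $k/J\to\lambda$.

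*Proof.* Put $h=J^{-1/d}$ and $s=\nu+d/2$, and fix $\eta,R>0$.

We first replace $\kappa$ by $\eta/h$. For large $J$,

$$0\le(\kappa^2+|\omega|^2)^{-s}-(\eta^2h^{-2}+|\omega|^2)^{-s}\le s\eta^2h^{-2}(\kappa^2+|\omega|^2)^{-s-1}.$$

The map $\ln\det(\mathbf I+\cdot)$ is monotone and subadditive on positive semidefinite matrices. By (13) for smoothness $\nu+1$, the replacement changes $\mathbb E\Gamma$ by at most

$$C(kt\eta^2h^{-2})^{1/(p+2/d)}=C\eta^{2/(p+2/d)}J.$$

After the replacement, a change of variables in (1) gives

$$\mathbf A_{ij}=(J/k)\sqrt{w_iw_j}\,K_\eta((\mathbf x_i-\mathbf x_j)/h).$$

Next, tile space by cubes of side $Rh$. Let $\mathbf A_0$ keep only the entries of $\mathbf A$ whose two points share a cube. The derivative of $\ln\det(\mathbf I+\cdot)$ at $\mathbf A_0$ in the direction $\mathbf A-\mathbf A_0$ vanishes. Taylor's formula therefore bounds the change in the log determinant by $\|\mathbf A-\mathbf A_0\|_F^2/2$, and

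$$\mathbb E\|\mathbf A-\mathbf A_0\|_F^2\le CJR^{-d}\int_{[0,R]^d}\int_{\mathbb R^d\setminus[0,R]^d}K_\eta(u-u')^2\,du'\,du.$$

The coefficient of $J$ tends to zero as $R\to\infty$, because $K_\eta\in L^2(\mathbb R^d)$.

Now fix an interior point $\mathbf x$ and rescale its cube to $[0,R]^d$. Its block contributes $\ln\det(\mathbf I+\mathbf T)$, where

$$\mathbf T=(J/k)\sum_iw_i\mathbf P_{u_i},\qquad \mathbf P_u=K_\eta(u-\cdot)\otimes K_\eta(u-\cdot),$$

and the sum runs over the rescaled points $u_i$ in the cube. The expected contribution is at most $\mathbb E\operatorname{tr}\mathbf T\le C_{\eta,R}$. The law of each $u_i$ tends to the uniform law in total variation, and $\mathsf V$ tends to $\mathsf V(\mathbf x)$ uniformly on the cube.

If $\lambda<\infty$, the number of points in the cube tends in law to a Poisson variable with mean $\lambda q(\mathbf x)R^d$. The expected contribution given any fixed count converges and is at most a constant times that count. The counts have bounded second moments, so the unconditional expectation converges too.

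If $\lambda=\infty$, couple each $u_i$ with a uniform point. The law of large numbers for trace-class operators shows that $\mathbf T$ converges in expected trace norm to

$$\frac{nq(\mathbf x)\,\mathbb EU^{-1}}{\mathsf V(\mathbf x)}\int_{[0,R]^d}\mathbf P_u\,du.$$

The expectation again converges, since $\ln\det(\mathbf I+\cdot)$ is 1-Lipschitz in trace norm on positive operators.

In both cases, bounded convergence over $\mathbf x$ shows that $J^{-1}\mathbb E\ln\det(\mathbf I+\mathbf A_0)$ has a limit depending only on $\lambda,\eta,R$. Letting $R\to\infty$ and then $\eta\to0$ proves the lemma. □

**Lemma 6** Fix $\kappa$. If $\rho<\infty$, there is $c>0$ such that, for $J\ge1$,

$$\mathbb E|\Gamma-\mathbb E\Gamma|+\mathbb E|G-\mathbb EG|\le CJ^{1-c}.$$

If only $\mathbb EU^{-1}<\infty$, the left side is $o(k)$ when $J/k$ is a positive constant.

*Proof.* Put $M=J^{1/8}$ and $\gamma_i=U_i^{-1}\mathbf 1\{U_i\ge1/M\}$. For $0\le u\le1/M$, let $\Gamma_u$ use the weights $w_i(1+u\gamma_i)\in[w_i,2w_i]$. The Efron–Stein inequality (Boucheron et al. 2013) and Lemma 1(d) give

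$$\operatorname{Var}\Gamma_u\le k\,\mathbb E\ln^2(1+2b_1/U_1)\le C\ln^2(2+J)\,k\,\mathbb E\min(b_1,1)\le CJ\ln^2(2+J).$$

The middle step uses $\ln^2(1+a)\le a$ when $b_1\le1$, and $b_1\le Ct\le CJ^p$ otherwise. The last step uses (7) and (13). Taking $u=0$ handles $\Gamma$.

Split $\zeta$ according to whether $U_i\ge1/M$ or $U_i<1/M$, and let $G'$ and $G''$ be the respective quadratic forms in $\mathbf H$. Then $\mathbb EG=\mathbb EG'+\mathbb EG''$, and the Cauchy–Schwarz inequality gives

$$\mathbb E|G-G'|\le3\sqrt{\mathbb EG\,\mathbb EG''}.$$

If $\rho<\infty$, Assumption 2 implies $\mathbb EU^{-9/4}<\infty$. In that case, (7) gives $\mathbb EG\le CJ$ and

$$\mathbb EG''\le k\,\mathbb E\min(b_1,1)\,\mathbb E[U^{-2};U<1/M]\le CJM^{-1/4}.$$

In the second case of the lemma, $\mathbb EG\le Ck$ and $\mathbb EG''\le k\mathbb E[U^{-1};U<1/M]=o(k)$.

It remains to treat $G'$. Given the design and the $U_i$, it has mean $T=\sum_i\gamma_i\ell_i$ and variance at most $2M^2D$. Since $\Gamma_u-\Gamma=\ln\det(\mathbf I+u\,\mathrm{diag}(\gamma_i)\mathbf H)$,

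$$0\le T-(\Gamma_u-\Gamma)/u\le uM^2D/2.$$

Choosing $u=J^{-1/4}/M$ and using the variance bound above yields $\mathbb E|G'-\mathbb EG'|\le CJ^{7/8}\ln(2+J)$. □

**Lemma 7** Let $R,r>0$, $u\ge1$, $\alpha\in(0,1)$, and $\Xi=\{(R/r)^{2/p}+\ln(1/\alpha)\}/k$. Each of the following holds with probability at least $1-\alpha$, simultaneously for all $\|g\|_K\le R$.

(a) $\mathscr E(g)\le C\big(k^{-1}\sum_iw_ig(\mathbf x_i)^2+r^2+\Xi\big)$.

(b) If $\mathscr E(g)\le e^{-2u}$, then $k^{-1}\sum_i\min(g(\mathbf x_i)^2,1)\le C(e^{-u}+r^2+\Xi/u)$.

*Proof.* For i.i.d. $Z_i\in[0,1]$ and real $a$, we have $\mathbb E\exp(a\sum_iZ_i)\le\exp\{k(e^a-1)\mathbb EZ_1\}$.

For (a), take $a=-1$ and $Z_i=\mathbf 1\{U_i\le u_0\}\min(g(\mathbf x_i)^2,1)$, where $\mathbb P(U\le u_0)>0$. Then $\mathbb EZ_1\ge c\mathscr E(g)$, and $w_i\ge c$ whenever $U_i\le u_0$. For (b), take $a=u$ and $Z_i=\min(g(\mathbf x_i)^2,1)$, so that $\mathbb EZ_1\le Ce^{-2u}$.

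In each case, apply Markov's inequality and a union bound over an $r$-net contained in the relevant set of functions. The bounds extend from the net because $\|g-g'\|_\infty\le r$ implies $\min(g^2,1)\le2\min(g'^2,1)+2r^2$. □
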